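# The Smallest Confidence Interval for the Oracle Rotational Invariant Estimator: the outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be the sample covariance matrix of $n$ Gaussian observations with covariance $\Sigma$, in dimension $p$ proportional to $n$. Bun showed that the oracle eigenvalue $\langle \mathbf u_i,\Sigma\mathbf u_i\rangle$ of an outlier can be recovered from the spectrum of $S$ with failure probability $n^{-D}$. We determine what can be recovered when the failure probability must be $e^{-nE}$. We construct an observable interval that has this exponent uniformly over all $\Sigma$ with spectrum in a fixed compact subset of $(0,\infty)$. We then prove that it cannot be shortened, for any $E>0$, when the limiting bulk is connected and the spikes are fixed, distinct and supercritical: if the population eigenbasis is uniformly random, every interval with the same guarantee asymptotically contains ours. We deduce the optimal error exponent for point estimation, which the usual cleaning formula does not attain in general. The proof combines an exact formula for one eigenpair with a convexity argument for the likelihood of the remaining eigenvalues.

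## 1. Introduction

**1.1. Statistical problem.** Let $Y$ be a $p\times n$ matrix with independent $N(0,\Sigma)$ columns, and write

$$S:=\frac1nYY^*=\sum_{i=1}^p\lambda_i\mathbf u_i\mathbf u_i^*,\qquad \lambda_1\geqslant\dots\geqslant\lambda_p .$$

The variance of the $i$th principal component is $\lambda_i$ in the sample. On a new observation it is

$$\tilde\xi_i:=\langle\mathbf u_i,\Sigma\mathbf u_i\rangle. \tag{1.1}$$

When $p$ is comparable to $n$, these two numbers differ by a quantity of order one. Anyone who uses $\mathbf u_i$, for instance as a portfolio, needs bounds on $\tilde\xi_i$ that fail very rarely. We ask how tight such bounds can be.

**1.2. Rotational invariant estimators.** The numbers (1.1) are the eigenvalues of the *oracle* estimator, the best approximation of $\Sigma$ in Hilbert–Schmidt norm among matrices with eigenvectors $\mathbf u_i$. Ledoit and Péché [14] found their limit in an averaged sense. Bun [6] treated separated outliers over a general bulk. With $s(z):=n^{-1}\operatorname{Tr}(n^{-1}Y^*Y-z)^{-1}$, he proved that

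$$\hat\xi_i:=\frac1{\lambda_i|s(\lambda_i+\mathrm in^{-1/2})|^2} \tag{1.2}$$

is within $n^{-1/2+\varepsilon}$ of $\tilde\xi_i$ with probability $1-n^{-D}$; see also Ding [7]. Under regularity assumptions, Ding, Li and Yang [8] and Lin and Pan [15] have since treated individual bulk eigenvalues. These results describe typical samples. They do not determine the best reliability that an estimator can have.

On the large deviation side, the largest eigenvalue for a general population without outliers was studied by Maillard [16] and by Husson and McKenna [13]. The closest work to ours is that of Biroli and Guionnet [5]. They found the joint large deviations of the top eigenvalue and of the overlap of its eigenvector with a spike, over a white bulk.

Our problem has two further difficulties. Over a general bulk, (1.1) depends on all the coordinates of $\mathbf u_i$. Moreover, a statistical lower bound must rule out estimators that recognize a misleading outlier from the fine structure of the other eigenvalues.

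**1.3. Outline of the result.** We identify a function $I(\lambda,\xi)$ such that $e^{-nI(\lambda,\xi)}$ is, to exponential order, the largest probability with which a population with a given bulk produces an outlier at $\lambda$ whose oracle eigenvalue is $\xi$.

On the most relevant range it has a closed form. Let $\varrho$ be the limiting spectral measure of $n^{-1}Y^*Y$, let $m$ be its Stieltjes transform, and set $h(x):=x-1-\log x$. As $x$ varies to the right of the bulk,

$$\xi(x)=\frac{1+(x-\lambda)m(x)}{\lambda\,m(x)^2},\qquad I(\lambda,\xi(x))=\int h\Big(\frac{\lambda-y}{x-y}\Big)\varrho(\mathrm dy)-\frac12\,h\Big(\int\frac{\lambda-y}{x-y}\,\varrho(\mathrm dy)\Big). \tag{1.3}$$

The point $x=\lambda$ has zero cost and gives the limit of (1.2).

An empirical version of $\{\xi:I(\lambda_i,\xi)\leqslant E\}$ misses $\tilde\xi_i$ with probability at most $e^{-nE+o(n)}$. This needs only upper and lower bounds on $\Sigma$ and a lower bound on $\lambda_i$ (Theorem 2.6). Our main result is the converse for separated outliers over a connected bulk: no function of the data, however irregular, does better on average over the population eigenbasis (Theorem 2.7 and Corollary 2.8). This type of optimality goes back to Hoeffding [12] and was used for data-driven decisions in [22]. Our results concern Gaussian data and deviations of order one; we make no claim at the scale $n^{-1/2}$.

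Section 2 states the results and Section 3 gives applications. Section 4 proves the two theorems. The remaining proofs are in the appendices.

**Conventions.** Limits are taken as $n\to\infty$ with $p/n\to\phi\in(0,\infty)$, and all statements also hold along subsequences. The letters $c,C$ denote positive constants that do not depend on $n$. We write $\mathbb C_+$ for the open upper half-plane and $\mathrm d\mathbf u$ for the uniform probability measure on the unit sphere of $\mathbb R^p$.

## 2. Model and result

**2.1. Model.** Fix a probability measure $\pi$ with compact support in $(0,\infty)$. Let $t_-$ and $t_+$ be the extreme points of its support.

**Assumption 2.1.** There is $\tau>0$ such that $\tau\leqslant\Sigma\leqslant\tau^{-1}$, and the empirical spectral measure of $\Sigma$ converges weakly to $\pi$.

This leaves $o(p)$ eigenvalues free to lie anywhere in $[\tau,\tau^{-1}]$. Define

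$$\psi(\sigma):=\sigma+\phi\int\frac{\sigma t}{\sigma-t}\,\pi(\mathrm dt),$$

$$\theta_+:=\inf\{\sigma>t_+:\psi'(\sigma)>0\},\qquad \theta_-:=\sup\{0<\sigma<t_-:\psi'(\sigma)>0\},$$

with $\sup\emptyset:=0$. Note that $\psi$ is convex on $(t_+,\infty)$.

**Lemma 2.2** ([19, 20])**.** *Under Assumption 2.1, the spectral measure of $n^{-1}Y^*Y$ converges to a compactly supported measure $\varrho=\varrho_{\pi,\phi}$ with a continuous density on $(0,\infty)$. For $z\in\mathbb C_+$, its Stieltjes transform $m(z)$ is the unique solution in $\mathbb C_+$ of $\psi(-1/m)=z$. The function $m$ extends continuously and without zeros to $\mathbb C_+\cup(0,\infty)$.*

*Let $\gamma_-$ and $\gamma_+$ be the infimum and supremum of $\operatorname{supp}\varrho\cap(0,\infty)$. Then $\psi$ increases from $(\theta_+,\infty)$ onto $(\gamma_+,\infty)$, with inverse $-1/m$. If $\phi<1$, it also increases from $(0,\theta_-)$ onto $(0,\gamma_-)$.*

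For the lower bound we use an asymptotic version of the model of [6]. Square root decay at the edges is not required.

**Assumption 2.3.** Assumption 2.1 holds and $\operatorname{supp}\varrho\cap(0,\infty)$ is an interval. For a fixed $r$, the $r$ largest eigenvalues of $\Sigma$ are fixed numbers $\sigma_1>\dots>\sigma_r>\theta_+$. All other eigenvalues lie in $[\theta_-,\theta_+]$.

Under this assumption, $\lambda_i\to\psi(\sigma_i)$ in probability for $i\leqslant r$ (Lemma 4.3).

**2.2. The rate function.** Let $U(z):=\int\log|z-y|\,\varrho(\mathrm dy)$, which is continuous on $\mathbb C_+\cup(0,\infty)$. Let $\varphi(\lambda):=1/(\lambda|m(\lambda)|^2)$ be the Ledoit–Péché function. For $\lambda,\xi>0$ and $w\in\mathbb C$, set

$$I_w(\lambda,\xi):=\phi\int\log|1+wt|\,\pi(\mathrm dt)-\lambda\operatorname{Re}w-\frac{\lambda\xi}2|w|^2+\frac{\log(\lambda\xi)-1}2-U(\lambda),$$

$$I(\lambda,\xi):=\max_{w\in\mathbb C}I_w(\lambda,\xi). \tag{2.1}$$

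**Lemma 2.4.** *The maximum in (2.1) is attained, and it equals the supremum over $\mathbb C_+$. Moreover:*

*(i) A point $w$ is a maximizer if and only if*

$$\beta:=\lambda\xi-\phi\int\frac{t^2\,\pi(\mathrm dt)}{|1+wt|^2}\geqslant0\qquad\text{and}\qquad\lambda+\lambda\xi\bar w=\phi\int\frac{t\,\pi(\mathrm dt)}{1+wt}. \tag{2.2}$$

*In that case $\beta\operatorname{Im}w=0$.*

*(ii) The function $I(\lambda,\cdot)$ decreases strictly from $\infty$ to $0$ on $(0,\varphi(\lambda)]$ and increases strictly to $\infty$ on $[\varphi(\lambda),\infty)$. At $\xi=\varphi(\lambda)$, the point $m(\lambda)$ is a maximizer.*

*(iii) For each $L$, the function $I$ is jointly continuous in $(\lambda,\xi,\phi,\pi)$, where $\pi$ ranges over measures compactly supported in $(0,L]$, with the weak topology.*

*(iv) If $\pi$ is not a point mass and $\operatorname{Im}m(\lambda)>0$, there is a non-real maximizer for all $\xi$ near $\varphi(\lambda)$.*

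*Proof.* See Appendix B. $\square$

By (ii), for $E>0$ the set $\{\xi:I(\lambda,\xi)\leqslant E\}$ is an interval. We denote it by $[\xi_-(\lambda,E),\xi_+(\lambda,E)]$.

**2.3. Confidence intervals.** To make $I$ observable we estimate $\pi$ by minimum distance, in the spirit of [10]. Consider the measures $\pi'=p^{-1}\sum_{j\leqslant p}\delta_{t_j}$ with $t_j\in n^{-1}\mathbb Z\cap(0,\lambda_1+1]$. Let $\hat\pi$ be one that minimizes the Lévy distance between $\varrho_{\pi',p/n}$ and the spectral measure of $n^{-1}Y^*Y$. Let $\hat I$ be the function (2.1) built from $(\hat\pi,p/n)$, and put

$$\hat{\mathcal C}_i:=\{\xi>0:\hat I(\lambda_i,\xi)\leqslant E\}.$$

This interval depends only on $E$, the dimensions and the sample eigenvalues.

**Definition 2.5.** A measurable interval $\mathcal C=\mathcal C(Y)$ has *level $E$* for the index $i$ if, for every $\tau>0$,

$$\sup_{\tau\leqslant\Sigma\leqslant\tau^{-1}}\mathbb P_\Sigma\big(\lambda_i\geqslant\tau,\ \tilde\xi_i\notin\mathcal C\big)\leqslant e^{-nE+o(n)}.$$

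**Theorem 2.6** (Upper bound)**.** *Fix $E,\tau>0$.*

*(i) Under Assumption 2.1, $\ \mathbb P_\Sigma\big(\exists i:\lambda_i\geqslant\tau,\ I(\lambda_i,\tilde\xi_i)\geqslant E\big)\leqslant e^{-nE+o(n)}$.*

*(ii) Uniformly over $\tau\leqslant\Sigma\leqslant\tau^{-1}$, $\ \mathbb P_\Sigma\big(\exists i:\lambda_i\geqslant\tau,\ \tilde\xi_i\notin\hat{\mathcal C}_i\big)\leqslant e^{-nE+o(n)}$.*

To express that the population eigenvectors are unknown, let $\bar{\mathbb P}_\Sigma$ be the model in which the covariance is $O\Sigma O^*$, with $O$ Haar distributed on $\mathrm O(p)$. For events that involve only the numbers $\lambda_j$ and $\tilde\xi_j$, it coincides with $\mathbb P_\Sigma$.

**Theorem 2.7** (Lower bound)**.** *Suppose that Assumption 2.3 holds. Fix $i\leqslant r$ and $\xi_*>0$, and let $\lambda_*:=\psi(\sigma_i)$. There is $\sigma\in(0,\infty)$ such that the matrix $\Sigma'$, obtained from $\Sigma$ by replacing the eigenvalue $\sigma_i$ with $\sigma$, has the following property. For all measurable sets $\mathcal A_n$ with $\bar{\mathbb P}_\Sigma(Y\in\mathcal A_n)\geqslant e^{-o(n)}$ and all $\varepsilon>0$,*

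$$\bar{\mathbb P}_{\Sigma'}\big(Y\in\mathcal A_n,\ |\lambda_i-\lambda_*|\leqslant\varepsilon,\ |\tilde\xi_i-\xi_*|\leqslant\varepsilon\big)\geqslant e^{-nI(\lambda_*,\xi_*)-o(n)}. \tag{2.3}$$

*The same holds with $\Sigma'=\Sigma$ for a bulk index $i=i_n>r$ such that $\lambda_i\to\lambda_*>0$ in probability, provided that (2.1) has a non-real maximizer at $(\lambda_*,\xi_*)$.*

Taking $\mathcal A_n$ to be the whole space shows that Theorem 2.6(i) is sharp. The freedom to choose $\mathcal A_n$ gives the statistical statement.

**Corollary 2.8** (The smallest interval)**.** *Suppose that Assumption 2.3 holds. Fix $i\leqslant r$ and $E>0$, and write $\xi_\pm:=\xi_\pm(\lambda_*,E)$ with $\lambda_*=\psi(\sigma_i)$.*

*(i) The interval $\hat{\mathcal C}_i$ has level $E$, and its endpoints converge in probability to $\xi_\pm$.*

*(ii) If $\mathcal C$ is any interval of level $E$ and $\delta>0$, then there is $c>0$ such that, for large $n$,*

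$$\bar{\mathbb P}_\Sigma\big(\mathcal C\supset[\xi_-+\delta,\xi_+-\delta]\big)\geqslant1-e^{-cn}.$$

*If $\pi$ is not a point mass, the same holds for a bulk index with $\lambda_i\to\lambda_*>0$ and $\operatorname{Im}m(\lambda_*)>0$, for all small enough $E$.*

*Proof.* The level is Theorem 2.6(ii). Its proof shows that $\hat I\to I$ locally uniformly in probability. The endpoints then converge by Lemma 2.4(ii).

For (ii), fix $\xi\in(\xi_-,\xi_+)$ and suppose that $\bar{\mathbb P}_\Sigma(\xi\notin\mathcal C)$ is not exponentially small. Along a subsequence, one of the events $\{\mathcal C\subset(-\infty,\xi)\}$ and $\{\mathcal C\subset(\xi,\infty)\}$ has probability $e^{-o(n)}$. Say it is the first; the other case is symmetric. Apply Theorem 2.7 to this event, with $\xi_*\in(\xi,\xi_+)$. For some rotation of $\Sigma'$, the interval misses $\tilde\xi_i$ with probability at least $e^{-nI(\lambda_*,\xi_*)-o(n)}$, while $\lambda_i$ is near $\lambda_*$. Since $I(\lambda_*,\xi_*)<E$, this contradicts the level. Now take $\xi=\xi_\pm\mp\delta$. In the bulk, use Lemma 2.4(iv). $\square$

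## 3. Applications

The proofs for this section are in Appendix A.

**3.1. Closed form for outliers.**

**Proposition 3.1.** *Let $\lambda>\gamma_+$.*

*(i) Formula (1.3) holds for all $x>\gamma_+$, with maximizer $w=m(x)$. The values $\xi(x)$ cover an open interval that contains $[\varphi(\lambda),\infty)$.*

*(ii) Let $\theta:=-1/m(\lambda)$ and $B_k:=\phi\int t^k(\theta-t)^{-k}\pi(\mathrm dt)$, so that $B_2<1$. Locally uniformly in $\lambda$,*

$$I(\lambda,e^v\varphi(\lambda))=\frac{1-B_2}{4(1+B_2)}\,v^2+c_3(\lambda)v^3+O(v^4),$$

*where*

$$c_3(\lambda):=\frac{B_2}{2(1+B_2)^2}+\frac{B_3}{3(1+B_2)^3}-\frac1{12}.$$

In particular, the optimal upper confidence bound can be read from the sample spectrum without estimating $\pi$.

**3.2. The optimal error exponent.** Fix a tolerance $\varepsilon>0$ and a compact interval $\mathcal J\subset(\gamma_+,\infty)$ of positive length. The exponent of a positive estimator $\check\xi=\check\xi(Y)$ of $\tilde\xi_1$ is

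$$\mathcal E(\check\xi):=\inf_\Sigma\ \liminf_{n\to\infty}\,-\frac1n\log\mathbb P_\Sigma\Big(\lambda_1\in\mathcal J,\ \big|\log(\check\xi/\tilde\xi_1)\big|>\varepsilon\Big),$$

where $\Sigma$ runs over the sequences that satisfy Assumption 2.1. By Lemma 2.4 there is a unique $\xi^\circ(\lambda)$, continuous in $\lambda$, such that

$$I(\lambda,e^{-\varepsilon}\xi^\circ)=I(\lambda,e^{\varepsilon}\xi^\circ)=:E_\varepsilon(\lambda). \tag{3.1}$$

**Corollary 3.2.** *Suppose that $\operatorname{supp}\varrho\cap(0,\infty)$ is an interval. Then*

$$\max_{\check\xi}\mathcal E(\check\xi)=\min_{\lambda\in\mathcal J}E_\varepsilon(\lambda),$$

*and the maximum is attained by solving (3.1) at $\lambda_1$ with $\hat I$ in place of $I$. If $c_3$ has no zero in $\mathcal J$ and $\varepsilon$ is small enough, the estimator (1.2) has a strictly smaller exponent.*

The correction has no fixed sign. For strong outliers $c_3$ is close to $-1/12$, and at small tolerance the optimal estimator shrinks less than (1.2). For outliers weak enough that $B_2\geqslant2-\sqrt3$, we have $c_3>0$ and it shrinks more.

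**3.3. Spiked covariance matrix and phase transition.**

**Proposition 3.3.** *Let $\pi=\delta_1$ and $\lambda>\gamma_+$, where $\gamma_\pm=(1\pm\sqrt\phi)^2$. A maximizer in (2.1) is*

$$w=\frac{-(1+\xi)\pm\sqrt{(\xi-1)^2+4\phi\xi/\lambda}}{2\xi},$$

*with the upper sign for $\xi\geqslant1$ and the lower sign for $\xi<1$. Moreover,*

$$I(\lambda,1)=\int_{\gamma_+}^\lambda\frac{\sqrt{(x-\gamma_-)(x-\gamma_+)}}{2x}\,\mathrm dx. \tag{3.2}$$

The least favourable spike is $-1/w$. It jumps from above the bulk to below it as $\xi$ decreases through $1$. At $\xi=1$ no spike is needed, and (3.2) is the known cost of an outlier of a white Wishart matrix [17].

For example, let $\phi=1$ and $\sigma_1=3$. Then $\lambda_1\to9/2$ and $\hat\xi_1\to2$. Yet no interval of level $E>3/4-\log2\approx0.057$ can exclude the value $1$.

## 4. Proof of Theorems 2.6 and 2.7

Assumption 2.1 is in force throughout this section.

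**4.1. Tools and notations.** For a unit vector $\mathbf u$, set

$$\xi(\mathbf u):=\langle\mathbf u,\Sigma\mathbf u\rangle,\qquad\zeta(\mathbf u):=\langle\mathbf u,\Sigma^{-1}\mathbf u\rangle.$$

Let $T_\Sigma(\mathbf u)$ be the inverse of the compression of $\Sigma^{-1}$ to $\mathbf u^\perp$. Cramer's rule gives $\det\Sigma=\xi(\mathbf u)\det T_\Sigma(\mathbf u)$. The eigenvalues of $T_\Sigma(\mathbf u)$ interlace those of $\Sigma$, so it satisfies Assumption 2.1 along any sequence of vectors $\mathbf u$.

Given a positive matrix $T$ of size $p-1$, let $Z$ be a $(p-1)\times(n-1)$ matrix with independent $N(0,T/n)$ columns. Let $\Lambda$ be the decreasing list of nonzero eigenvalues of $Z^*Z$, and write $\mathbf P_T$ and $\mathbf E_T$ for this model. Up to a factor $(n-1)/n$ in $T$, it is our model with $(p-1,n-1)$ in place of $(p,n)$.

Let $\Lambda^{(j)}$ be the list of nonzero eigenvalues of $S$ with $\lambda_j$ removed. Finally, define

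$$D(\lambda,\Lambda):=e^{-nU(\lambda)}|\det(\lambda-Z^*Z)|,$$

$$K_\Sigma(\lambda,\mathbf u):=\frac{\Gamma(\frac12)(n/2)^{(n+p-1)/2}}{\Gamma(\frac n2)\Gamma(\frac p2)}\cdot\frac{\lambda^{(p-n-1)/2}\,e^{-n\lambda\zeta(\mathbf u)/2+nU(\lambda)}}{(\det\Sigma)^{1/2}\,\xi(\mathbf u)^{(n-1)/2}}.$$

The next lemma splits off one eigenpair. It is a singular value version of a change of variables from [9]. Isolating one eigenvalue to obtain large deviations is the method of [4].

**Lemma 4.1.** *For every measurable $F\geqslant0$ that is even in $\mathbf u$,*

$$\mathbb E_\Sigma\sum_{j\leqslant p\wedge n}F(\lambda_j,\mathbf u_j,\Lambda^{(j)})=\int_0^\infty\!\mathrm d\lambda\int\!\mathrm d\mathbf u\;K_\Sigma(\lambda,\mathbf u)\,\mathbf E_{T_\Sigma(\mathbf u)}\big[D(\lambda,\Lambda)F(\lambda,\mathbf u,\Lambda)\big].$$

*Proof.* Write $n^{-1/2}Y=s\mathbf u\mathbf v^*+Z$, where $s>0$, the vectors $\mathbf u,\mathbf v$ have norm one, and $Z\mathbf v=0$, $Z^*\mathbf u=0$. Almost surely, each nonzero singular value gives exactly two such representations, which differ by a common sign of $\mathbf u$ and $\mathbf v$.

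Rotate $\mathbf u$ and $\mathbf v$ infinitesimally in the directions $\mathbf a\perp\mathbf u$ and $\mathbf b\perp\mathbf v$, carrying $Z$ along. The matrix changes by

$$(s\mathbf a-Z\mathbf b)\mathbf v^*+\mathbf u(s\mathbf b-Z^*\mathbf a)^*,$$

which is orthogonal to the variations of $s$ and $Z$. The Jacobian is therefore

$$\left|\det\begin{pmatrix}s&-Z\\-Z^*&s\end{pmatrix}\right|=s^{p-n}|\det(s^2-Z^*Z)|,$$

where $Z$ is viewed as a map from $\mathbf v^\perp$ to $\mathbf u^\perp$.

With $T=T_\Sigma(\mathbf u)$ we have

$$n^{-1}\operatorname{Tr}Y^*\Sigma^{-1}Y=s^2\zeta(\mathbf u)+\operatorname{Tr}Z^*T^{-1}Z,$$

$$(\det\Sigma)^{-n/2}=(\det\Sigma)^{-1/2}\,\xi(\mathbf u)^{-(n-1)/2}(\det T)^{-(n-1)/2}.$$

Apply the area formula and substitute $\lambda=s^2$. The Gaussian normalizations and the areas of the two spheres combine into the constant in $K_\Sigma$. $\square$

The following concentration argument is standard; compare [3].

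**Lemma 4.2.** *Uniformly in $\mathbf u$ and in $\lambda$ in compact subsets of $(0,\infty)$, we have $\mathbf E_{T_\Sigma(\mathbf u)}D(\lambda,\Lambda)^2\leqslant e^{o(n)}$.*

*Proof.* Fix $\eta>0$ and let $\Theta:=\log|\det(\lambda+\mathrm i\eta-Z^*Z)|$, so that $\Theta\geqslant\log|\det(\lambda-Z^*Z)|$. The map $s\mapsto\log|\lambda+\mathrm i\eta-s^2|$ is $C_\eta$-Lipschitz. By the Hoffman–Wielandt inequality for singular values, $\Theta$ is a $C_\eta$-Lipschitz function of the standard Gaussian matrix $\sqrt n\,T^{-1/2}Z$. Hence

$$\mathbf Ee^{2\Theta}\leqslant e^{2\mathbf E\Theta+C_\eta}.$$

Lemma 2.2 gives $n^{-1}\mathbf E\Theta\to U(\lambda+\mathrm i\eta)$ along every sequence $\mathbf u$. By equicontinuity, the convergence is uniform in $\lambda$. Now let $\eta\downarrow0$. $\square$

**Lemma 4.3.** *Suppose that $\operatorname{supp}\varrho\cap(0,\infty)$ is an interval. Suppose that the $k$ largest eigenvalues of $\Sigma$ converge to $s_1>\dots>s_k>\theta_+$, and that the others lie in $[\theta_--o(1),\theta_++o(1)]$. Let $g_j:=\psi(s_j)$ for $j\leqslant k$. For $k<j\leqslant p\wedge n$, let $g_j$ be the upper $(j/n)$-quantile of $\varrho$, truncated to $[\gamma_-,\gamma_+]$. Then for each $\delta>0$ and large $n$,*

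$$\mathbb P_\Sigma\Big(\max_{j\leqslant p\wedge n}|\lambda_j-g_j|>\delta\Big)\leqslant e^{-c_\delta n}.$$

*Proof.* We use the exact separation theorem of Bai and Silverstein [1] (see also [2]) in the following form. Let $[a,b]\subset(0,\infty)$ stay at positive distance from the spectrum of $\Sigma$, and let $\psi'>0$ on $[a,b]$. Then, with probability tending to one, $S$ has no eigenvalue in $[\psi(a),\psi(b)]$, and it has as many eigenvalues above $\psi(b)$ as $\Sigma$ has above $b$. Also, $\lambda_n\to\gamma_-$ if $\phi>1$.

Together with Lemma 2.2, this gives $\lambda_j\to\psi(s_j)$ for $j\leqslant k$, as well as $\lambda_{k+1}\to\gamma_+$ and $\lambda_{p\wedge n}\to\gamma_-$. When $\phi=1$, the last statement is immediate because $\gamma_-=0$.

Since the bulk is connected, its quantile function is continuous. Therefore $\max_j|\lambda_j-g_j|\to0$ in probability. Each $\sqrt{\lambda_j}$ is a $Cn^{-1/2}$-Lipschitz function of standard Gaussian variables, so concentration and a union bound finish the proof. $\square$

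**4.2. The main estimate.** For $w\in\mathbb C_+$, let $P_w:=\Sigma^{-1}|1+w\Sigma|^2$. Then

$$\langle\mathbf u,P_w\mathbf u\rangle=Q_w:=\zeta+2\operatorname{Re}w+|w|^2\xi.$$

If $\mathbf g$ is a centred Gaussian vector with covariance proportional to $P_w^{-1}$, then $\mathbf g/|\mathbf g|$ has density

$$A_w(\mathbf u):=(\det P_w)^{1/2}Q_w^{-p/2}$$

with respect to $\mathrm d\mathbf u$ [21].

Fix $0<l<L$. For $\lambda\in[l,L]$, the triple $(\lambda,\xi(\mathbf u),\zeta(\mathbf u))$ lies in the compact set

$$\mathcal Z:=\{(\lambda,\xi,\zeta)\in[l,L]\times[\tau,\tau^{-1}]^2:\xi\zeta\geqslant1\}.$$

On $\mathcal Z$ we have $Q_w\geqslant|1+w\xi|^2/\xi>0$. Define

$$\mathcal I_w:=I_w(\lambda,\xi)+\frac\phi2\,h\Big(\frac{\lambda Q_w}\phi\Big),\qquad\mathcal I:=\sup_{w\in\mathbb C_+}\mathcal I_w.$$

Each $\mathcal I_w$ is continuous on $\mathcal Z$, and $\mathcal I\geqslant I\geqslant0$.

**Proposition 4.4.** *For fixed $w\in\mathbb C_+$, uniformly in $\lambda\in[l,L]$ and in $\mathbf u$,*

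$$K_\Sigma(\lambda,\mathbf u)=A_w(\mathbf u)\exp\big(-n\,\mathcal I_w(\lambda,\xi(\mathbf u),\zeta(\mathbf u))+o(n)\big). \tag{4.1}$$

*Moreover, uniformly in $\lambda\in[l,L]$,*

$$\int K_\Sigma(\lambda,\mathbf u)\,\mathrm d\mathbf u\leqslant e^{o(n)}. \tag{4.2}$$

*Finally, if $\mathcal F\subset\mathcal Z$ is closed and $b<\inf_{\mathcal F}\mathcal I$, then*

$$\mathbb P_\Sigma\big(\exists j:(\lambda_j,\tilde\xi_j,\zeta(\mathbf u_j))\in\mathcal F\big)\leqslant e^{-nb+o(n)}. \tag{4.3}$$

*Proof.* The factor $(\det\Sigma)^{-1/2}$ cancels in $K_\Sigma/A_w$. Stirling's formula gives

$$\frac2n\log\frac{K_\Sigma}{A_w}=1+\phi-\phi\log\phi-\log(\lambda\xi)+\phi\log(\lambda Q_w)-\lambda\zeta+2U(\lambda)-2\phi\int\log|1+wt|\,\pi(\mathrm dt)+o(1).$$

Substitute $\zeta=Q_w-2\operatorname{Re}w-|w|^2\xi$, and use

$$\phi-\phi\log\phi+\phi\log(\lambda Q_w)-\lambda Q_w=-\phi\,h(\lambda Q_w/\phi).$$

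The right-hand side becomes $-2\mathcal I_w+o(1)$, which is (4.1).

By compactness, finitely many of the open sets $\{\mathcal I_w>b\}$ cover $\mathcal F$. Each $A_w$ integrates to one, so $\int\mathbf 1_{\mathcal F}K_\Sigma\,\mathrm d\mathbf u\leqslant e^{-nb+o(n)}$ uniformly in $\lambda$. Taking $\mathcal F=\mathcal Z$ and $b\uparrow0$ gives (4.2). Lemmas 4.1 and 4.2 then give (4.3). $\square$

**4.3. Proof of Theorem 2.6.** Choose $L$ so large that $\mathbb P(\lambda_1>L)\leqslant e^{-nE}$, which is possible by Gaussian concentration. Part (i) follows from (4.3) with $\mathcal F=\{I\geqslant E\}$.

For (ii), take a sequence $\Sigma$ that nearly attains the supremum. Passing to a subsequence, we may suppose that Assumption 2.1 holds for some $\pi$. By [11] and Lemma 2.2, the spectral measure of $n^{-1}Y^*Y$ is within Lévy distance $\delta$ of $\varrho$, except with probability $e^{-c_\delta n^2}$. We work on this event, intersected with $\{\lambda_1\leqslant L\}$.

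Since $\gamma_+\geqslant t_+$, for small $\delta$ the candidates for $\hat\pi$ include a discretization of $\pi$. Hence $\varrho_{\hat\pi,p/n}$ is within $2\delta+o(1)$ of $\varrho$.

The map $(\pi',\phi')\mapsto\varrho_{\pi',\phi'}$ is continuous when $\pi'$ ranges over the compact set of probability measures on $[0,L+1]$. It is injective in $\pi'$, because $m$ determines $\int t(1+wt)^{-1}\pi'(\mathrm dt)$ for $w$ in an open set. So $\hat\pi$ lies in any prescribed neighbourhood of $\pi$ once $\delta$ is small and $n$ is large.

By Lemma 2.4(iii), we may therefore arrange that $|\hat I-I|\leqslant\varepsilon$ on a given compact set. Then $\tilde\xi_i\notin\hat{\mathcal C}_i$ implies $I(\lambda_i,\tilde\xi_i)\geqslant E-\varepsilon$. Apply (i) and let $\varepsilon\downarrow0$. $\square$

**4.4. The likelihood of the other eigenvalues.** We first locate $\zeta(\mathbf u_j)$. Its limit is the continuous function

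$$\chi(\lambda):=\frac{\phi-1}\lambda-2\operatorname{Re}m(\lambda),$$

which was found in averaged form in [14].

**Lemma 4.5.** *For each $\varepsilon>0$ there is $c>0$ such that, for large $n$,*

$$\mathbb P_\Sigma\big(\exists j:\lambda_j\geqslant\varepsilon,\ |\zeta(\mathbf u_j)-\chi(\lambda_j)|\geqslant\varepsilon\big)\leqslant e^{-cn}.$$

*Proof.* Suppose that $\mathcal I(\lambda,\xi,\zeta)=0$. Then $\xi=\varphi(\lambda)$ by Lemma 2.4(ii). Take $w=m(\lambda)+\mathrm i\eta$ and let $\eta\downarrow0$. Monotone convergence gives $I_w\to0$, so that $\lambda Q_w\to\phi$. This says that $\zeta=\chi(\lambda)$.

Thus the lower semicontinuous function $\mathcal I$ has a positive infimum on the compact set $\mathcal Z\cap\{|\zeta-\chi(\lambda)|\geqslant\varepsilon\}$. Apply (4.3) with $l=\varepsilon$ and $L$ large. $\square$

The next result is what allows arbitrary measurable estimators. If two nearby populations put the sample eigenvalues in the same places, then the fine structure of these eigenvalues carries no evidence of order $n$. For a subcritical spike over a white bulk, much more is known from a rank one spherical integral [18]. Here the integral has full rank, and we use only its convexity.

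**Proposition 4.6.** *Let $T$ and $T'$ satisfy Assumption 2.1, and let their ordered eigenvalues satisfy $\sum_j|\log(t_j/t_j')|\leqslant C$. Let $g$ be a deterministic list such that $\mathbf P_{T'}(\|\Lambda-g\|_\infty>\delta)$ is exponentially small for each $\delta>0$. Let $\ell$ be the logarithm of the density of the law of $\Lambda$ under $\mathbf P_{T'}$ with respect to its law under $\mathbf P_T$. Then for every $\delta_n\to0$ and $\varepsilon>0$ there is $c>0$ such that, for large $n$,*

$$\mathbf P_T\big(\|\Lambda-g\|_\infty\leqslant\delta_n,\ \ell(\Lambda)<-\varepsilon n\big)\leqslant e^{-cn}.$$

*Proof.* In this proof, $\lambda_j$ denotes the entries of $\Lambda$.

*Step 1: convexity.* The singular value decomposition gives $\ell=H_{T'}-H_T+\text{const}$, where

$$H_T(\Lambda):=\log\int\exp\Big(-\frac n2\sum_j\lambda_j\langle\mathbf o_j,T^{-1}\mathbf o_j\rangle\Big)\,\mathrm dO,$$

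and the $\mathbf o_j$ are the columns of a Haar orthogonal matrix. The function $H_T$ is convex. Its partial derivatives are $-\frac n2\bar\zeta^T_j(\Lambda)$, where $\bar\zeta_j^T(\Lambda)$ is the conditional expectation of $\langle\mathbf u_j,T^{-1}\mathbf u_j\rangle$ given $\Lambda$ under $\mathbf P_T$.

Use the tangent plane of $H_{T'}$ at $\Lambda'$ and that of $H_T$ at $\Lambda$. For any two lists, this gives

$$\ell(\Lambda)\geqslant\ell(\Lambda')-\frac n2\sum_j\big|\bar\zeta^{T'}_j(\Lambda')-\bar\zeta^T_j(\Lambda)\big|\,|\lambda_j-\lambda_j'|. \tag{4.4}$$

*Step 2: coupling.* Take $T$ and $T'$ diagonal and ordered. Let $\Lambda$ and $\Lambda'$ be the nonzero spectra of $X^*TX/n$ and $X^*T'X/n$, with the same standard Gaussian matrix $X$.

Multiplying one entry of $T$ by $b\geqslant1$ does not decrease any $\lambda_j$. By the Cauchy–Binet formula, it multiplies $\prod_j\lambda_j$ by at most $b$. Changing the entries one at a time, we obtain

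$$\sum_j|\log(\lambda_j/\lambda_j')|\leqslant C. \tag{4.5}$$

*Step 3: conclusion.* Fix a large $L$, independent of $\varepsilon$. Choose $\delta\leqslant\varepsilon$ so that $\chi$ varies by at most $\varepsilon$ on subintervals of $[\varepsilon,L]$ of length $\delta$. Outside an event of exponentially small probability, the following hold:

(a) $\lambda_1,\lambda_1'\leqslant L$ and $\|\Lambda'-g\|_\infty\leqslant\delta/2$.

(b) $\ell(\Lambda')\geqslant-\varepsilon n$. Indeed, $\mathbf P_{T'}(\ell<-\varepsilon n)\leqslant e^{-\varepsilon n}$.

(c) $|\bar\zeta^T_j(\Lambda)-\chi(\lambda_j)|\leqslant2\varepsilon$ whenever $\lambda_j\geqslant\varepsilon$, and likewise for $(T',\Lambda')$. This follows from Lemma 4.5, from Markov's inequality applied to the conditional probability of the exceptional event, and from $\|T^{-1}\|\leqslant C$.

Suppose also that $\|\Lambda-g\|_\infty\leqslant\delta_n$, so that $\|\Lambda-\Lambda'\|_\infty\leqslant\delta$. By (4.5), the indices with $\lambda_j\wedge\lambda'_j\geqslant\varepsilon$ contribute at most $5\varepsilon LC$ to the sum in (4.4). For the other indices, both eigenvalues are at most $2\varepsilon$, so they contribute at most $C\varepsilon$, again by (4.5). Hence $\ell(\Lambda)\geqslant-C\varepsilon n$ with $C$ independent of $\varepsilon$. Renaming $\varepsilon$ finishes the proof. $\square$

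**4.5. The least favourable population.** We now place ourselves in the setting of Theorem 2.7. Let $w$ be a maximizer at $(\lambda_*,\xi_*)$ with $\operatorname{Im}w\geqslant0$, non-real in the bulk case. Let $\beta$ be as in (2.2).

For an outlier, $\lambda_*=\psi(\sigma_i)>\phi\int t\,\pi(\mathrm dt)$, so (2.2) excludes $w\in[0,\infty)$. Hence $\beta>0$ forces $w<0$, and in that case we set

$$\sigma:=-1/w,\qquad a:=\beta/(\lambda_*\sigma).$$

If $\beta=0$, we set $\sigma:=t_+$ and $a:=0$. This defines $\Sigma'$ for an outlier. In the bulk case, $\Sigma'=\Sigma$ and $a=0$. We call the eigenvalues $\sigma_j$ with $j\leqslant r$ and $j\neq i$ the *retained* spikes.

Put $d(t):=t/(\lambda_*|1+wt|^2)$. Since $t/(1+wt)=(t+\bar wt^2)/|1+wt|^2$, the relations (2.2) become

$$a+\phi\int d(t)\,\pi(\mathrm dt)=1,\qquad a\sigma+\phi\int t\,d(t)\,\pi(\mathrm dt)=\xi_*. \tag{4.6}$$

Thus $\mu:=a\delta_\sigma+\phi\,d(t)\,\pi(\mathrm dt)$ is a probability measure with mean $\xi_*$.

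**Lemma 4.7.** *There are sets $\mathcal U_n=-\mathcal U_n$ of unit vectors such that:*

*(i) $\int_{\mathcal U_n}K_{\Sigma'}(\lambda_*,\mathbf u)\,\mathrm d\mathbf u\geqslant e^{-nI(\lambda_*,\xi_*)-o(n)}$;*

*(ii) $\langle\mathbf u,\Sigma'\mathbf u\rangle\to\xi_*$ uniformly on $\mathcal U_n$;*

*(iii) up to errors that are $o(1)$ uniformly on $\mathcal U_n$, the eigenvalues of $T_{\Sigma'}(\mathbf u)$ consist of the retained spikes and of points of $[\theta_-,\theta_+]$.*

*Proof.* Work in an eigenbasis of $\Sigma'$, with eigenvalues $\sigma_j'$ labelled as for $\Sigma$. For $\eta>0$, let $w_\eta:=w+\mathrm i\eta$ and $d_\eta(t):=t/(\lambda_*|1+w_\eta t|^2)$. Let $\mathbf x$ have independent $N(0,d_\eta(\sigma_j')/n)$ coordinates. Then $\mathbf u=\mathbf x/|\mathbf x|$ has the density $A_{w_\eta}$ associated with $\Sigma'$.

If $a>0$, condition on $|x_i^2-a|\leqslant\eta$. Since $1/d_\eta(\sigma)=\lambda_*\sigma\eta^2$, this event has probability at least $e^{-C\eta^2n-o(n)}$.

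For the unconditioned coordinates, the law of large numbers gives, in probability,

$$\sum_jx_j^2\,\delta_{\sigma_j'}\Rightarrow\phi\,d_\eta(t)\,\pi(\mathrm dt),\qquad\sum_j\frac{x_j^2}{d_\eta(\sigma_j')}\to\phi.$$

The coordinates along the retained spikes tend to zero. The conditioned coordinate, if there is one, adds $O(\eta^2)$ to the second sum. Finally, $d_\eta\uparrow d$ as $\eta\downarrow0$.

Let $\eta=\eta_n\to0$ slowly enough that these limits and (4.1) remain valid. By (4.6), $|\mathbf x|\to1$. We obtain symmetric sets $\mathcal U_n$ of $A_{w_\eta}$-measure $e^{-o(n)}$ on which, uniformly,

$$\sum_ju_j^2\,\delta_{\sigma_j'}\Rightarrow\mu,\qquad\lambda_*Q_{w_\eta}\to\phi,$$

and the weight of $\mathbf u$ on the retained spikes tends to zero. This proves (ii). Since $I_{w_\eta}\leqslant I$ and $I$ is continuous, (4.1) proves (i).

For (iii), we may set the coordinates along the retained spikes to zero and renormalize. This moves the eigenvalues of $T_{\Sigma'}(\mathbf u)$ by $o(1)$. The retained spikes then split off exactly, and we discard them. Interlacing proves (iii) unless $\beta>0$ and $\sigma\notin[\theta_-,\theta_+]$.

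In that remaining case, fix $z$ strictly between $\sigma$ and $[\theta_-,\theta_+]$. We must show that $T_{\Sigma'}(\mathbf u)$ has no eigenvalue on the same side of $z$ as $\sigma$.

Let $N:=\Sigma'^{-1}-z^{-1}$. Exactly one eigenvalue of $N$ has the sign of $z-\sigma$. The vector $N^{-1}\mathbf u$ is $N$-orthogonal to $\mathbf u^\perp$. By Sylvester's law of inertia, compression to $\mathbf u^\perp$ removes one eigenvalue that has the sign of

$$\langle\mathbf u,N^{-1}\mathbf u\rangle=z\int\frac t{z-t}\,\mu(\mathrm dt)+o(1).$$

It therefore suffices to show that $(\sigma-z)\int t(z-t)^{-1}\mu(\mathrm dt)<0$.

The second relation in (2.2) reads

$$\frac{\lambda_*\xi_*}{\sigma^2}=1-\frac{\psi(\sigma)-\lambda_*}\sigma. \tag{4.7}$$

Using (4.6) and then (4.7), we find

$$(\sigma-z)\int\frac{t\,\mu(\mathrm dt)}{z-t}=\frac{\sigma^2\phi}{\lambda_*}\int\frac{t^2\,\pi(\mathrm dt)}{(\sigma-t)(z-t)}-\xi_*=\frac{\sigma^2}{\lambda_*}\left[\frac{\psi(\sigma)-\lambda_*}\sigma-\frac{\psi(\sigma)-\psi(z)}{\sigma-z}\right].$$

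If $\sigma>\theta_+$, take any $z\in(\theta_+,\sigma\wedge\sigma_i)$. Then $\psi(z)<\psi(\sigma)\wedge\lambda_*$, so the bracket is negative.

If $\sigma<\theta_-$, take any $z\in(\sigma,\theta_-)$. The difference quotient is positive, and $\psi(\sigma)<\sigma<\lambda_*$. The bracket is again negative.

Since $z$ can be taken arbitrarily close to $\theta_\pm$, this proves (iii). $\square$

Part (iii) is what makes the two bounds match for every $\xi_*$: the cheapest way to produce a misleading outlier never creates a second outlier that would reveal it.

**4.6. Conclusion of the proof of Theorem 2.7.** Let $O\in\mathrm O(p)$ and $O'\in\mathrm O(n)$ be independent Haar matrices, and set

$$\alpha:=\mathbb P(OYO'\in\mathcal A_n\mid Y).$$

This is a function of the sample eigenvalues only. The matrix $OYO'$ is a sample with covariance $O\Sigma O^*$, and it has the same $\lambda_j$ and $\tilde\xi_j$ as $Y$. So $\mathbb E_\Sigma\alpha\geqslant e^{-o(n)}$, and the left-hand side of (2.3) equals

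$$\mathbb E_{\Sigma'}\big[\alpha\,\mathbf 1(|\lambda_i-\lambda_*|\leqslant\varepsilon,\ |\tilde\xi_i-\xi_*|\leqslant\varepsilon)\big]. \tag{4.8}$$

Let $g$ be the list of Lemma 4.3 for the dimensions $(p-1,n-1)$ and the retained spikes. For a number $\lambda$ and a list $\Lambda$, let $F(\lambda,\Lambda)$ be the value of $\alpha$ at the merged list if

$$\lambda\text{ is the }i\text{th largest entry of the merged list},\qquad|\lambda-\lambda_*|\leqslant\delta_n,\qquad\|\Lambda-g\|_\infty\leqslant\delta_n,$$

and let $F:=0$ otherwise. By Lemma 4.3 applied to $\Sigma$, we can let $\delta_n\to0$ so slowly that $\mathbb E_\Sigma F(\lambda_i,\Lambda^{(i)})\geqslant e^{-o(n)}$. Define

$$M(T):=\int\mathbf E_T\big[D(\lambda,\Lambda)F(\lambda,\Lambda)\big]\,\mathrm d\lambda.$$

For $|\lambda-\lambda_*|\leqslant\delta_n$ we have $K(\lambda,\mathbf u)=e^{o(n)}K(\lambda_*,\mathbf u)$, for both populations. Lemma 4.1 and (4.2) therefore give a sequence $T=T_\Sigma(\mathbf u)$ with

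$$M(T)\geqslant e^{-o(n)}.$$

Now take any sequence $\mathbf u'\in\mathcal U_n$, and let $T':=T_{\Sigma'}(\mathbf u')$. By interlacing, the eigenvalue counting functions of $T$ and $T'$ differ by at most $3$. Hence $\sum_j|\log(t_j/t_j')|\leqslant C$. By Lemmas 4.7(iii) and 4.3, the list $\Lambda$ concentrates exponentially around $g$ under $\mathbf P_{T'}$.

So Proposition 4.6 applies. Fix $\varepsilon'>0$ and split $M(T)$ according to whether $\ell\geqslant-\varepsilon'n$. The Cauchy–Schwarz inequality and Lemma 4.2 give

$$M(T)\leqslant e^{\varepsilon'n}M(T')+e^{-cn/2+o(n)}.$$

Since $\varepsilon'$ and the sequence $\mathbf u'$ are arbitrary, we conclude that

$$\inf_{\mathbf u'\in\mathcal U_n}M(T_{\Sigma'}(\mathbf u'))\geqslant e^{-o(n)}.$$

Finally, Lemma 4.1 applied to $\Sigma'$, together with Lemma 4.7(i), yields

$$\mathbb E_{\Sigma'}\big[F(\lambda_i,\Lambda^{(i)})\mathbf 1(\mathbf u_i\in\mathcal U_n)\big]\geqslant e^{-o(n)}\int_{\mathcal U_n}K_{\Sigma'}(\lambda_*,\mathbf u)\,\mathrm d\mathbf u\geqslant e^{-nI(\lambda_*,\xi_*)-o(n)}.$$

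By Lemma 4.7(ii), the left-hand side is at most (4.8) for large $n$. $\square$

## Appendices

## A. Proofs of Section 3

*Proof of Proposition 3.1.* (i) Let $w=m(x)$ and $\sigma=-1/w$, so that $\psi(\sigma)=x$. Put $R(y):=(\lambda-y)/(x-y)$. Then

$$\lambda\,\xi(x)\,w^2=1+(x-\lambda)m(x)=\int R\,\mathrm d\varrho>0.$$

This is the second relation in (2.2), in the form (4.7). Moreover,

$$\beta/\sigma^2=\psi'(\sigma)-(x-\lambda)/\sigma.$$

This is clearly positive for $x\leqslant\lambda$. For $x>\lambda$, convexity gives $x-\lambda\leqslant\psi'(\sigma)(\sigma-\theta)$ with $\theta=-1/m(\lambda)>0$, so it is again positive. Hence $w$ is a maximizer.

By (B.1) below, applied at $x$,

$$I_w=U(x)-U(\lambda)+(x-\lambda)m(x)-\tfrac12h(\lambda\xi w^2).$$

The first three terms add up to $\int h(R)\,\mathrm d\varrho$, which proves (1.3).

For the range, note that $\xi(x)\geqslant(\lambda-\gamma_+)/(\lambda|m(x)|)\to\infty$ as $x\to\infty$. Also $\xi'(\lambda)=(2m'-m^2)/(\lambda|m|^3)>0$, because $m'\geqslant m^2$.

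(ii) Write $w=-(1-\omega)/\theta$ with $\omega$ real, and $\xi=(1+\delta)\varphi(\lambda)$. By (B.1) and $\lambda=\psi(\theta)$,

$$2I_w=2\omega\delta-\omega^2(1+\delta)-2\phi\int h\Big(1+\frac{\omega t}{\theta-t}\Big)\pi(\mathrm dt)-h(1+\delta).$$

The implicit function theorem gives a critical point $\omega=\delta/(1+B_2)+O(\delta^2)$. At $\delta=0$ we have $\beta=\theta^2(1-B_2)=\theta^2\psi'(\theta)>0$. So this critical point is a maximizer for small $\delta$. Expanding,

$$2I=\Big(\frac1{1+B_2}-\frac12\Big)\delta^2+\Big(\frac13-\frac1{(1+B_2)^2}+\frac{2B_3}{3(1+B_2)^3}\Big)\delta^3+O(\delta^4).$$

Now substitute $\delta=e^v-1$. $\square$

*Proof of Corollary 3.2.* If $|\log(\xi^\circ(\lambda_1)/\tilde\xi_1)|>\varepsilon$, then $I(\lambda_1,\tilde\xi_1)\geqslant E_\varepsilon(\lambda_1)$. So Theorem 2.6(i) gives the exponent $\min_{\mathcal J}E_\varepsilon$. On $\{\lambda_1\in\mathcal J\}$, Section 4.3 shows that replacing $I$ with $\hat I$ moves $\xi^\circ$ by an arbitrarily small amount, except with probability $e^{-cn^2}$. By continuity, the same exponent is achieved.

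Conversely, fix $\lambda$ in the interior of $\mathcal J$. Take $\Sigma$ satisfying Assumption 2.3 with $r=1$ and $\psi(\sigma_1)=\lambda$. Along a subsequence, one of the events $\{\check\xi\leqslant\xi^\circ(\lambda)\}$ and $\{\check\xi\geqslant\xi^\circ(\lambda)\}$ has $\bar{\mathbb P}_\Sigma$-probability at least $1/2$. Apply Theorem 2.7 to it, with $\xi_*=e^{\varepsilon+\delta}\xi^\circ$ or $\xi_*=e^{-\varepsilon-\delta}\xi^\circ$ respectively. Some rotation of $\Sigma'$ has an error probability at least as large as the average. Letting $\delta\downarrow0$ gives $\mathcal E(\check\xi)\leqslant E_\varepsilon(\lambda)$.

Under the same $\Sigma$ we have $\hat\xi_1\to\varphi(\lambda)$ in probability. Indeed, the outlier contributes $O(n^{-1/2})$ to $s$ in (1.2), and the other eigenvalues contribute $m(\lambda)+o(1)$. Theorem 2.7 therefore gives

$$\mathcal E(\hat\xi_1)\leqslant\min_{\lambda\in\mathcal J}\ \min_\pm I(\lambda,e^{\pm\varepsilon}\varphi(\lambda)).$$

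If $c_3$ has no zero in $\mathcal J$ and $\varepsilon$ is small, the two values in the inner minimum differ for every $\lambda\in\mathcal J$. Then $\xi^\circ(\lambda)\neq\varphi(\lambda)$, and by Lemma 2.4(ii) the smaller value is strictly below $E_\varepsilon(\lambda)$. $\square$

*Proof of Proposition 3.3.* The second relation in (2.2) is $\lambda(1+w)(1+\xi w)=\phi$. At a root, $\beta=\lambda(\xi-1)/(1+w)$. The factor $1+w$ is positive at the larger root and negative at the smaller one. This determines the sign.

At $\xi=1$,

$$2I=\phi\log(\phi/\lambda)-\phi+\lambda+\log\lambda-1-2U(\lambda).$$

Its derivative is $1+(1-\phi)/\lambda+2m(\lambda)=\lambda^{-1}\sqrt{(\lambda-\gamma_-)(\lambda-\gamma_+)}$. Since $\varphi(\gamma_+)=1$, we have $I(\gamma_+,1)=0$, and (3.2) follows. $\square$

## B. Proof of Lemma 2.4

For $z\in\mathbb C_+\cup(\gamma_+,\infty)$ and $m=m(z)$,

$$U(z)=\phi\int\log|1+mt|\,\pi(\mathrm dt)-\operatorname{Re}(zm)-\log|m|-1. \tag{B.1}$$

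Indeed, both sides are real parts of analytic functions with derivative $-m$, and their difference vanishes at infinity.

Put $\kappa:=\lambda\xi$ and

$$G(w):=2\phi\int\log|1+wt|\,\pi(\mathrm dt)-2\lambda\operatorname{Re}w-\kappa|w|^2,\qquad k(\kappa):=\sup_wG(w).$$

Then $2I=k(\kappa)+\log\kappa-1-2U(\lambda)$. The function $G$ is upper semicontinuous, invariant under conjugation, and tends to $-\infty$ at infinity. So it has a maximizer with $\operatorname{Im}w\geqslant0$. Replacing $w$ with $w+\mathrm i\eta$ does not decrease the integral, and it changes the other terms by $O(\eta)$. Thus the supremum over $\mathbb C_+$ is the same.

*(i)* Let $w$ be a maximizer and put $b(t):=t/(1+wt)$. If $w$ is not real, $G$ is smooth near $w$, and $\partial_wG=0$ is the equation in (2.2). The imaginary part of that equation is $\beta\operatorname{Im}w=0$.

If $w$ is real, then $G(w+\mathrm i\eta)\leqslant G(w)$ reads

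$$\phi\int\log(1+\eta^2b^2)\,\mathrm d\pi\leqslant\kappa\eta^2,$$

and Fatou's lemma gives $\beta\geqslant0$. In particular, $b\in L^2(\pi)$. Since $|\log(1+2y+2y^2)|\leqslant C|y|$, we may differentiate $G(w+(1+\mathrm i)\eta)$ at $\eta=0$. This gives the equation in (2.2).

Conversely, (2.2) and $\log x\leqslant x-1$ give $G(w')-G(w)\leqslant-\beta|w'-w|^2$ for all $w'$.

*(ii)* Testing with $w=0$ and $w=(-1+\mathrm i)\lambda/(2\kappa)$ gives

$$k(\kappa)\geqslant\max\Big(0,\ \frac{\lambda^2}{2\kappa}-\phi\log2\Big). \tag{B.2}$$

Hence $I\to\infty$ as $\xi\to0$ and as $\xi\to\infty$.

The function $k$ is convex. By Danskin's theorem, each of its one-sided derivatives equals $-|w|^2$ for some maximizer $w$. In the coordinates $(x,y)=(\operatorname{Re}w,|w|^2)$,

$$G=\phi\int\log(1+2xt+yt^2)\,\pi(\mathrm dt)-2\lambda x-\kappa y$$

is concave on the convex set $\{y\geqslant x^2\}$. So the values of $|w|^2$ at maximizers form an interval. It follows that at any local extremum of $k(\kappa)+\log\kappa$, there is a maximizer with $\kappa|w|^2=1$ and $\operatorname{Im}w\geqslant0$.

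For $\sigma=-1/w$, the relations (2.2) then say that

$$\psi(\sigma)=\lambda,\qquad\phi\int\frac{t^2}{|\sigma-t|^2}\,\pi(\mathrm dt)\leqslant1.$$

Let $z_\eta:=\psi(\sigma+\mathrm i\eta)$ for $\eta>0$. Then

$$\operatorname{Im}z_\eta=(\operatorname{Im}\sigma+\eta)\Big(1-\phi\int\frac{t^2\,\pi(\mathrm dt)}{|\sigma+\mathrm i\eta-t|^2}\Big)>0,$$

so $m(z_\eta)=-1/(\sigma+\mathrm i\eta)$ by Lemma 2.2. Dominated convergence gives $z_\eta\to\lambda$. Hence $w=m(\lambda)$ and $\xi=\varphi(\lambda)$. Passing to the limit in (B.1) along $z_\eta$, by monotone convergence, gives $I(\lambda,\varphi(\lambda))=0$.

The continuous function $I(\lambda,\cdot)$ therefore has no local extremum other than $\varphi(\lambda)$. This proves (ii).

*(iii)* Locally in the parameters, the maximizers lie in a fixed disc. By the shift $w\mapsto w+\mathrm i\eta$, the function $k$ is a locally uniform limit of maxima over compact subsets of $\mathbb C_+$. On such sets $G$ is jointly continuous, so $k$ is jointly continuous. By (ii),

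$$2U(\lambda)=\min_\kappa\big(k(\kappa)+\log\kappa-1\big),$$

and this is jointly continuous by (B.2).

*(iv)* If $\pi$ is not a point mass, $G$ is strictly concave in $(x,y)$ where it is finite. The maximizer with $\operatorname{Im}w\geqslant0$ is then unique, and hence continuous in $\xi$. At $\xi=\varphi(\lambda)$ it equals $m(\lambda)$, which is not real. $\square$

## References

[1] Z. D. Bai and J. W. Silverstein, *No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices*, Ann. Probab. **26** (1998); *Exact separation of eigenvalues of large dimensional sample covariance matrices*, Ann. Probab. **27** (1999).

[2] Z. D. Bai and J. Yao, *On sample eigenvalues in a generalized spiked population model*, J. Multivariate Anal. **106** (2012).

[3] G. Ben Arous, P. Bourgade and B. McKenna, *Exponential growth of random determinants beyond invariance*, Probab. Math. Phys. **3** (2022).

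[4] G. Ben Arous, A. Dembo and A. Guionnet, *Aging of spherical spin glasses*, Probab. Theory Related Fields **120** (2001).

[5] G. Biroli and A. Guionnet, *Large deviations for the largest eigenvalues and eigenvectors of spiked Gaussian random matrices*, Electron. Commun. Probab. **25** (2020).

[6] J. Bun, *An optimal rotational invariant estimator for general covariance matrices: the outliers*, preprint (2018).

[7] X. Ding, *Spiked sample covariance matrices with possibly multiple bulk components*, arXiv:1708.06296.

[8] X. Ding, Y. Li and F. Yang, *Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices*, arXiv:2404.14751.

[9] A. Edelman, E. Kostlan and M. Shub, *How many eigenvalues of a random matrix are real?*, J. Amer. Math. Soc. **7** (1994).

[10] N. El Karoui, *Spectrum estimation for large dimensional covariance matrices using random matrix theory*, Ann. Statist. **36** (2008).

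[11] A. Guionnet and O. Zeitouni, *Concentration of the spectral measure for large matrices*, Electron. Commun. Probab. **5** (2000).

[12] W. Hoeffding, *Asymptotically optimal tests for multinomial distributions*, Ann. Math. Statist. **36** (1965).

[13] J. Husson and B. McKenna, *Large deviations for the largest eigenvalue of generalized sample covariance matrices*, Electron. J. Probab. **29** (2024).

[14] O. Ledoit and S. Péché, *Eigenvectors of some large sample covariance matrix ensembles*, Probab. Theory Related Fields **151** (2011).

[15] Z. Lin and G. Pan, *Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators*, arXiv:2404.18173.

[16] A. Maillard, *Large deviations of extreme eigenvalues of generalized sample covariance matrices*, EPL **133** (2021).

[17] S. N. Majumdar and M. Vergassola, *Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices*, Phys. Rev. Lett. **102** (2009).

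[18] A. Onatski, M. J. Moreira and M. Hallin, *Asymptotic power of sphericity tests for high-dimensional data*, Ann. Statist. **41** (2013).

[19] J. W. Silverstein and Z. D. Bai, *On the empirical distribution of eigenvalues of a class of large dimensional random matrices*, J. Multivariate Anal. **54** (1995).

[20] J. W. Silverstein and S.-I. Choi, *Analysis of the limiting spectral distribution of large dimensional random matrices*, J. Multivariate Anal. **54** (1995).

[21] D. E. Tyler, *Statistical analysis for the angular central Gaussian distribution on the sphere*, Biometrika **74** (1987).

[22] B. P. G. Van Parys, P. Mohajerin Esfahani and D. Kuhn, *From data to decisions: distributionally robust optimization is optimal*, Management Sci. **67** (2021).
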